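# Optimal quantum transition kernels and the price of determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

A classical Markov transition kernel with mutual information $I$ is a mixture of deterministic kernels whose outputs have average entropy at most $I+\log(I+1)+4$. We determine what becomes of this fact in non-commutative probability.

With classical randomness it fails completely. We construct a decision problem in which one bit of information gives zero loss, while every deterministic kernel has infinite expected loss or communicates infinite information. In dimension $d$, a measurement with $O_\varepsilon(\log\log d)$ bits of information can need $(2-\varepsilon)\log d$ bits for exact simulation, and the constant $2$ is the largest possible.

With entanglement the fact can be restored. We prove a Kraft theorem for quantum channels, which determines the least expected two-way communication for exact simulation of a single use of any channel to within 29 bits, in all dimensions. This cost lies between $\hat I$ and $\hat I+\log(\hat I+1)+35$, where $\hat I$ is the Belavkin–Staszewski mutual information. The logarithmic term is optimal.

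## 1 Introduction

This work starts from a question studied by Belavkin [1]: can deterministic transitions be qualitatively worse than non-deterministic ones when information is constrained? Consider first the classical setting, in which a source $a$ passes through a Markov kernel $P(b\mid a)$ with Shannon information $I$. The strong functional representation lemma of Li and El Gamal [2], which sharpens [3, 4], gives a random variable $z$, independent of $a$, and a representation $b=g(a,z)$ with

$$I\le H(b\mid z)\le I+\log(I+1)+4. \tag{1}$$

Thus the kernel is a mixture of the deterministic kernels $g(\cdot,z)$. A sender who shares $z$ with a receiver can reproduce it exactly with about $I$ bits on average, whatever the size of the alphabets. The best constant in (1) for large $I$ is now known [5], and the least value of $H(b\mid z)$ is known for each kernel up to an additive constant [6].

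An example in [1] shows deterministic kernels that either have infinite expected loss or can communicate infinite information. There the input distribution is allowed to change when information is evaluated. For a fixed source, (1) excludes such an example: if a kernel has finite expected loss and finite Shannon information, then so does $g(\cdot,z)$ for almost every $z$. The same paper suggests transferring its analysis of kernels to quantum probability, where it notes that information has inequivalent definitions. This raises two questions. Is a separation by infinity possible for a fixed quantum source? And which quantum information, if any, satisfies (1)?

When many copies are processed and a small error is allowed, the relevant quantity is Umegaki's mutual information. This is the quantum reverse Shannon theorem [7, 8]. For measurements it holds with shared randomness alone [9]. Single-use versions, such as those based on convex splitting [10], have overheads that diverge as the error vanishes. Anshu, Garg, Harrow and Yao [11] proved that Umegaki's information does not bound the expected communication of a single use. For classical inputs they also characterized this cost, allowing an error and a remainder that grows with the number of rounds, by means of rejection sampling [12]. With a quantum input a rejected sample disturbs the input, so the sender cannot simply try again.

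For exact simulation with fixed-length messages and no-signalling correlations, which are stronger than entanglement, the cost is a semidefinite program [13]. The Belavkin–Staszewski entropy [14] is the largest monotone extension of the Kullback–Leibler divergence [15]. Regula, Lami, Berta and Tomamichel [16] recently related it to asymptotic no-signalling simulation under maximal distance measures. Our results concern a single use, zero error and ordinary entanglement, with remainders independent of dimension.

The next section introduces the notation and the communication model. In Section 3 we derive an operator form of Kraft's inequality and relate it to the Belavkin–Staszewski information. In Section 4 we prove that this inequality is also sufficient, up to a constant (Theorem 1), and deduce the quantum analogue of (1). The proof replaces a random codebook by a freely independent one, which has no outliers, and shows that a failed attempt can be undone exactly at bounded expected cost. Section 5 shows that classical randomness cannot do the same. Deterministic and non-deterministic kernels are separated by infinity at one bit of information (Theorem 2), and by almost the largest possible amount in finite dimensions (Theorem 3). We end with a discussion of what remains open.

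## 2 Preliminaries

Hilbert spaces are finite-dimensional, except in Theorem 2. Logarithms are binary, and identity tensor factors are often omitted. We put $f(t):=t\log t$, with $f(0)=0$.

### 2.1 Quantum kernels and information

A *quantum transition kernel*, or channel, is a completely positive trace-preserving map $\Pi$ from operators on $A$ to operators on $B$. Let $d=\dim A$, let $R$ be a copy of $A$, and let $\Gamma=\sum_i e_i\otimes e_i\in R\otimes A$. The kernel is determined by its Choi operator

$$C:=(\mathrm{id}\otimes\Pi)(\Gamma\Gamma^*),\qquad C\ge0,\qquad \operatorname{tr}_BC=1 .$$

A source is described by a state $\rho$ on $R$, the transpose of the input density matrix. The joint state of source and output is $p=\rho^{1/2}C\rho^{1/2}$.

The Umegaki relative entropy is $\operatorname{tr}p(\log p-\log q)$, and the Belavkin–Staszewski relative entropy is $\operatorname{tr}q\,f(q^{-1/2}pq^{-1/2})$. The second is never smaller than the first [17], and they agree when $p$ and $q$ commute. For $q=\rho\otimes\sigma$ the ratio $q^{-1/2}pq^{-1/2}$ does not depend on $\rho$, and we define

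$$J_\sigma:=\sigma^{-1/2}C\sigma^{-1/2},\qquad I_\sigma(\rho):=\operatorname{tr}[(\rho\otimes\sigma)f(J_\sigma)],\qquad \hat I(\rho):=\inf_\sigma I_\sigma(\rho). \tag{2}$$

The infimum is over invertible states on $B$. For invertible $\rho$, this is the Belavkin–Staszewski mutual information of $p$. We use (2) for all $\rho$. We also use the max-information

$$I_{\max}:=\log\min\{\operatorname{tr}\theta: C\le1\otimes\theta\},$$

which bounds $\hat I(\rho)$ for every source.

### 2.2 Exact protocols

**Definition 1 (Exact protocol).** A protocol between a sender, who holds the input, and a receiver is a rooted binary tree, possibly infinite.

- At any node the parties may take a new finite-dimensional entangled state, specified by the node and independent of the input.
- Each internal node belongs to one party, who applies a local instrument with two outcomes and announces the resulting bit.
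- At a leaf the receiver applies a local channel with output $B$.

Each leaf defines a completely positive map from $A$ to $B$. The protocol is *exact* for $\Pi$ if these maps sum to $\Pi$.

An exact protocol stops with probability one on every input. The countably many entangled states can be distributed in advance. We denote by $T(\rho)$ the infimum, over exact protocols, of the expected number of bits sent in both directions for the source $\rho$.

### 2.3 Some facts about purifications

To analyse a protocol we run it on one half of $\Gamma$. Let $A'$ and $B'$ denote the current registers of the sender and receiver. Suppose that a branch is described by a vector in $R\otimes A'\otimes B'$ with marginal $\omega$ on $R\otimes B'$. We call $\omega$ the *position* of this branch. The branch has probability $\operatorname{tr}\rho\,\omega$. Two purifications of $\omega$ differ by a partial isometry on the sender's side, which has the following standard consequences [18].

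**(P1)** If $\omega=\sum_m\omega_m$ with $\omega_m\ge0$, then the sender has an instrument, with one Kraus operator per outcome, whose outcome $m$ leads to position $\omega_m$.

**(P2)** If $\omega=1\otimes\theta$, then the sender can transform the vector into $\Gamma\otimes\xi$, where $\xi$ purifies $\theta$. She then holds the original input, undisturbed.

We shall also use the inequality

$$X\le d\,(1\otimes\operatorname{tr}_RX)\qquad(X\ge0). \tag{3}$$

Indeed, the right side is the sum of the conjugates of $X$ by the $d^2$ Weyl operators on $R$, one of which is the identity.

## 3 General properties of exact protocols

### 3.1 A necessary condition

**Definition 2 (Kraft decomposition).** A *Kraft decomposition* of $C$ is a sequence $(C_\ell,\sigma_\ell)_{\ell\ge0}$ such that

$$\sum_\ell C_\ell=C,\qquad 0\le C_\ell\le1\otimes\sigma_\ell,\qquad \sum_\ell2^{-\ell}\operatorname{tr}\sigma_\ell\le1 .$$

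Its *mean length* is $L(\rho):=\sum_\ell\ell\operatorname{tr}\rho\,C_\ell$. We denote the infimum of $L(\rho)$ over all Kraft decompositions by $I_K(\rho)$.

The next proposition is a variable-length form of the domination arguments in [11, 13].

**Proposition 1 (Kraft inequality).** *Every exact protocol gives a Kraft decomposition in which $\operatorname{tr}\rho\,C_\ell$ is the probability that the sender announces exactly $\ell$ bits.*

*Proof.* For a node $v$, let $\omega_v$ be the unnormalized marginal on $R\otimes B'$, and let $\ell(v)$ count the sender's bits on the path to $v$. We construct operators $\theta_v$ with $\omega_v\le1\otimes\theta_v$. At the root, $B'$ is trivial and $\theta=1$. A new entangled state multiplies both sides by the same tensor factor.

An instrument of the sender splits $\omega_v$ into two positive parts, so both children can keep $\theta_v$. An instrument of the receiver consists of two completely positive maps, which we apply to both sides. In each case the weights $2^{-\ell}\operatorname{tr}\theta$ of the children sum to that of the parent. The final channel preserves the inequality and the trace.

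The weights of the leaves therefore sum to at most one. Let $C_\ell$ and $\sigma_\ell$ be the sums of $\omega_v$ and $\theta_v$ over the leaves with $\ell(v)=\ell$. ∎

### 3.2 Mean length and information

**Proposition 2 (Information bounds).** *For every kernel and every source,*

$$\hat I(\rho)\le I_K(\rho)\le\hat I(\rho)+\log(\hat I(\rho)+1)+5.6 .$$

*Proof.* Take a Kraft decomposition and $\varepsilon\in(0,1)$. Choose an invertible state $\sigma\ge(1-\varepsilon)\sum_\ell2^{-\ell}\sigma_\ell$, and put

$$\lambda_\ell=\frac{2^\ell}{1-\varepsilon},\qquad G_\ell=\lambda_\ell^{-1}\sigma^{-1/2}C_\ell\,\sigma^{-1/2}.$$

Then $\sum G_\ell\le1$ and $\sum\lambda_\ell G_\ell=J_\sigma$. Since $f$ is operator convex and $f(0)=0$, Jensen's operator inequality [19] gives

$$f\Bigl(\sum_{\ell\le n}\lambda_\ell G_\ell\Bigr)\le\sum_{\ell\le n}f(\lambda_\ell)G_\ell .$$

Pairing with $\rho\otimes\sigma$ and letting $n\to\infty$, we obtain $I_\sigma(\rho)\le L(\rho)-\log(1-\varepsilon)$. This proves the lower bound.

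For the upper bound we decompose $J_\sigma$ spectrally, as in Matsumoto's reverse test [15]. Fix $\sigma$ and a number $I\ge I_\sigma(\rho)$. Let $J_0$ be the part of $J_\sigma$ with eigenvalues in $[0,1]$, and let $J_j$, $j\ge1$, be the part with eigenvalues in $(2^{j-1},2^j]$. The numbers $w_j=\operatorname{tr}(\rho\otimes\sigma)J_j$ sum to one. An eigenvalue $t$ in the $j$-th interval satisfies $jt\le t+f(t)+(\log e)/e$, so

$$\sum_j jw_j\le I+1.54 .$$

Put $\mu=I+2$, $q_j=\mu^j/(\mu+1)^{j+1}$ and $\ell(j)=j+\lceil-\log q_j\rceil$. The function $\ell(j)$ is strictly increasing. Define

$$C_{\ell(j)}=\sigma^{1/2}J_j\,\sigma^{1/2},\qquad\sigma_{\ell(j)}=2^j\sigma,$$

with all other terms zero. This is a Kraft decomposition because $\sum q_j=1$. Its mean length is at most

$$I+1.54+1+\log(\mu+1)+\mu\log(1+1/\mu)<I+\log(I+1)+5.6 .\qquad∎$$

**Remark 1.** The logarithmic term is necessary, as it is for classical protocols [2, 4]. Let $a$ be uniform on $\mathbb Z_n$ and let $b=a+Z$, where $P(Z=z)=1/(zH_n)$ for $1\le z\le n$ and $H_n$ is the harmonic number. Then $\hat I=\log n-\mathbb E\log Z-\log H_n$, which tends to infinity with $n$.

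The diagonal entries of a Kraft decomposition define a joint distribution of $\ell$ and $Z$ with $P(\ell,z)\le\operatorname{tr}\sigma_\ell/n$. A positive integer variable whose probabilities are at most $1/s$ stochastically dominates the uniform distribution on $[0,s]$, so its mean logarithm is at least $\log(s/e)$. Hence

$$\mathbb E\log Z\ge\sum_\ell P(\ell)\log\frac{nP(\ell)}{e\operatorname{tr}\sigma_\ell}\ge\log\frac ne-\mathbb E\,\ell,$$

where the last step is Gibbs' inequality. Since $H_n\ge\hat I\ln2$, we get $I_K\ge\hat I+\log\hat I-2$.

**Example 1 (Pure states).** Suppose that the kernel sends a uniform letter $a\in\{1,\dots,n\}$ to a unit vector $\psi_a$. Then

$$\hat I=\inf_\sigma\frac1n\sum_a\log\langle\psi_a,\sigma^{-1}\psi_a\rangle .$$

Following the idea of [11], take $\psi_a=\sqrt{1-\delta}\,e_0+\sqrt\delta\,e_a$ with $\delta=1/\log n$. By Cauchy–Schwarz, $\langle\psi_a,\sigma^{-1}\psi_a\rangle\ge\delta/\sigma_{aa}$, so $\hat I\ge\log n-\log\log n$. Umegaki's information is the entropy of the average state, which is at most $1+\delta\log n=2$. It therefore cannot replace $\hat I$ in Proposition 2.

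## 4 Optimal protocols

We now show that every Kraft decomposition can be realized with a bounded overhead. Two estimates in operator norm are needed first.

### 4.1 Sampling without outliers

A sum of independent random matrices deviates from its mean by an amount that can grow with the dimension. This growth disappears if the samples are selected by freely independent projections. The inequality behind this is due to Voiculescu [20], and in operator-valued form to Junge [21]. We include its proof.

**Proposition 3 (Free sampling).** *Let $0<\alpha<1$, and let $X_{m,i}$, for $m\le k$ and $i\le N$, be matrices satisfying*

$$0\le X_{m,i}\le\alpha,\qquad\bar X:=\frac1N\sum_{m,i}X_{m,i}\le1 .$$

*Then there exist $n$ and, for each $m$, orthogonal projections $F_{m,1},\dots,F_{m,N}$ on $\mathbb C^n$ with sum $1$, such that*

$$\Bigl\|\sum_{m,i}X_{m,i}\otimes F_{m,i}-\bar X\otimes1\Bigr\|\le3\sqrt\alpha .$$

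*Proof.* Let $G$ be the free product of $k$ cyclic groups of order $N$, with generators $g_m$, acting on $\ell^2(G)$ by left translation. Let $\phi_{m,1},\dots,\phi_{m,N}$ be the spectral projections of $g_m$. Let $Q_m$ project onto the reduced words that begin with a non-trivial power of $g_m$. The $Q_m$ are mutually orthogonal. A non-trivial power of $g_m$ maps the range of $Q_m^\perp$ into that of $Q_m$, so $Q_m^\perp\phi_{m,i}Q_m^\perp=Q_m^\perp/N$.

Put $\bar X_m=N^{-1}\sum_iX_{m,i}$ and $z_m=\sum_i(X_{m,i}-\bar X_m)\otimes\phi_{m,i}$. Then $\|z_m\|\le\alpha$ and $Q_m^\perp z_mQ_m^\perp=0$. Moreover,

$$Q_m^\perp z_m^2Q_m^\perp=\frac1N\sum_i(X_{m,i}-\bar X_m)^2\otimes Q_m^\perp\le\alpha\bar X_m\otimes1 .$$

With $W=\sum_mQ_mz_mQ_m^\perp$ we have

$$\sum_mz_m=\sum_mQ_mz_mQ_m+W+W^*,\qquad W^*W=\sum_mQ_m^\perp z_m^2Q_m^\perp\le\alpha .$$

Thus $\|\sum_m z_m\|\le\alpha+2\sqrt\alpha<3\sqrt\alpha$.

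To return to finite dimensions, split $\mathbb C^n$ into $N$ orthogonal subspaces of equal dimension. Conjugate the corresponding projections by $k$ independent Haar unitaries to obtain the $F_{m,i}$. By the strong asymptotic freeness theorem of Collins and Male [22], almost surely the norm of every polynomial in the $F_{m,i}$ converges, as $n\to\infty$, to the norm of the same polynomial in the $\phi_{m,i}$. This extends to matrix coefficients, because the resulting injective $*$-homomorphism into $\prod M_n/\bigoplus M_n$ is completely isometric. A sufficiently large $n$ gives the claim. ∎

For an operator $Y$ on $R\otimes B'$, let $Y^{(i)}$ denote its copy acting on $R$ and the $i$-th factor of $B'^{\otimes N}$. Put $\bar Y=N^{-1}\sum_iY^{(i)}$.

**Proposition 4 (Law of large numbers).** *Let $Y$ be Hermitian, and let $\psi$ be a state on $B'$ with $\operatorname{tr}_{B'}\psi^{1/2}Y\psi^{1/2}=1$. For every $\delta>0$ and all large $N$, there is $\chi\ge0$ on $B'^{\otimes N}$ such that*

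$$(\bar Y-1)^2\le1\otimes\chi,\qquad\operatorname{tr}\psi^{\otimes N}\chi\le\delta .$$

*Proof.* Take $\chi=d\operatorname{tr}_R(\bar Y-1)^2$ and use (3). When the square is expanded, the terms with different indices have zero expectation. Hence $\operatorname{tr}\psi^{\otimes N}\chi=(d/N)\operatorname{tr}[(1\otimes\psi)(Y-1)^2]$. ∎

Given projections $F_{m,i}$, let $S_i$ exchange the first and $i$-th factors of $B'^{\otimes N}$. The self-adjoint unitaries

$$U_m:=\sum_iS_i\otimes F_{m,i}$$

act only on the receiver's side. They commute with $\psi^{\otimes N}\otimes1$ and satisfy

$$U_mY^{(1)}U_m=\sum_iY^{(i)}\otimes F_{m,i}. \tag{4}$$

### 4.2 Recovery of the input

After a failed attempt, the input is spread over both parties' registers. These may be arbitrarily large, so the receiver cannot afford to send his register back. We show that a few bits suffice when his correlation with the input is bounded.

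**Definition 3 (Balanced position).** A position $\omega$ is *$\kappa$-balanced* if $\operatorname{tr}_{B'}\omega=1$ and $1\otimes\theta\le\omega\le\kappa\,(1\otimes\theta)$ for some positive invertible $\theta$.

**Proposition 5 (Exact recovery).** *Let $b\ge0$ be an integer. From a $2^b$-balanced position the sender can recover the input exactly, with probability one. The expected communication is at most $456+48b$ bits for every input.*

*Proof.* We describe one round, with $\kappa=2^b$. Put $t=\operatorname{tr}\theta$, $\psi=\theta/t$ and $Y=\psi^{-1/2}\omega\psi^{-1/2}$. Partial traces give $t\le1\le\kappa t$, so

$$\kappa^{-1}\le t\le Y\le\kappa t\le\kappa .$$

Take $N$ and $\chi$ from Proposition 4 with $\delta=1/(8\kappa)$. Put $k=128\kappa^3$ and apply Proposition 3 to $X_{m,i}=Y^{(i)}/(\kappa k)$, with $\alpha=1/k$. By (4), the operator

$$Y':=\frac1k\sum_mU_mY^{(1)}U_m$$

satisfies $\|Y'-\bar Y\|\le3\kappa/\sqrt k$. It also satisfies $t\le Y'\le\kappa t$.

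The parties take $N-1$ purifications of $\psi$ and a maximally entangled state of rank $n$. The position becomes $\varphi^{1/2}Y^{(1)}\varphi^{1/2}$, where $\varphi=\psi^{\otimes N}\otimes1/n$. The receiver applies the isometry $k^{-1/2}\sum_mU_m\otimes e_m$ and teleports the new $k$-dimensional register to the sender. This costs $2\log k=14+6b$ bits and leads to the position

$$\omega'=\varphi^{1/2}Y'\varphi^{1/2}.$$

Every real $y\ge1/\kappa$ satisfies $y^{-1}\le2+4\kappa(y-1)^2$, as one sees by considering $y\ge1/2$ and $y<1/2$. Also, $(Y'-1)^2\le2(\bar Y-1)^2+18\kappa^2/k$. Therefore

$$Y'^{-1}\le1\otimes h,\qquad\text{where } h:=3+8\kappa\chi\ \text{ and }\ \operatorname{tr}\varphi h\le4 .$$

It follows that $Y'\ge1\otimes h^{-1}$. Jensen's inequality gives $\operatorname{tr}\varphi h^{-1}\ge1/4$.

Using (P1), the sender splits the position as

$$\omega'=\tfrac12\,(1\otimes\varphi^{1/2}h^{-1}\varphi^{1/2})+\omega''$$

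and announces the outcome with one bit. The first outcome has probability at least $1/8$, independently of the input, and she then recovers the input by (P2). For the second outcome we have $\omega'/2\le\omega''\le\omega'$, and $\operatorname{tr}_{B'}\omega''$ is scalar. After normalization this position is $2\kappa$-balanced, and the parties repeat the round with $b+1$ in place of $b$.

The expected communication is at most

$$\sum_{j\ge0}(7/8)^j\,\bigl(15+6(b+j)\bigr)=456+48b .\qquad∎$$

### 4.3 Sufficiency of the Kraft inequality

**Theorem 1 (Kraft theorem for quantum kernels).** *For every Kraft decomposition of a quantum kernel there is an exact protocol with the following properties for every source $\rho$:*

1. *The expected number of bits sent in both directions is at most $L(\rho)+29$.*
2. *With probability at least $1-2^{-9}$, the only communication is a single message from the sender.*

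*Consequently,*

$$I_K(\rho)\le T(\rho)\le I_K(\rho)+29 .$$

*Proof.* The lower bound is Proposition 1. In the protocol, the sender's message tells the receiver which of his registers to output, as in port-based teleportation [23] and convex splitting [10].

*Reduction to finitely many terms.* Choose $\Lambda$ with $2^\Lambda\ge d^2$. Replace $C_\Lambda$ by $\sum_{\ell\ge\Lambda}C_\ell$ and $\sigma_\Lambda$ by $d\operatorname{tr}_RC$, and remove all later terms. Domination is preserved by (3), and the mean length does not increase. Since the new $\sigma_\Lambda$ has trace $d^2$, the Kraft sum is now at most $2$.

Next add a positive multiple of the identity to each $\sigma_\ell$, raising its trace to the next larger integer $t_\ell$. The states $\psi_\ell=\sigma_\ell/t_\ell$ are invertible, and

$$\sum_{\ell\le\Lambda}2^{-\ell}t_\ell\le4 . \tag{5}$$

Let $\psi=\bigotimes_{\ell\le\Lambda}\psi_\ell$. Let $Y_\ell=\psi_\ell^{-1/2}C_\ell\,\psi_\ell^{-1/2}$ act on $R$ and the $\ell$-th factor of $B^{\otimes(\Lambda+1)}$. Then $0\le Y_\ell\le t_\ell$, and $Y=\sum_\ell Y_\ell$ satisfies the hypothesis of Proposition 4.

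*The shared state.* Apply Proposition 4 with $\delta=4\varepsilon^2$, where $\varepsilon=2^{-13}$, and put $h=1+\varepsilon+\chi/(4\varepsilon)$. The inequality $y\le\varepsilon+y^2/(4\varepsilon)$ gives

$$\bar Y\le1\otimes h,\qquad h\ge1,\qquad z:=\operatorname{tr}\psi^{\otimes N}h\le1+2^{-12}.$$

Introduce $k_\ell=2^{24}t_\ell$ messages of level $\ell$. For a message $m$ of level $\ell$, put

$$X_{m,i}=k_\ell^{-1}h^{-1/2}Y_\ell^{(i)}h^{-1/2}.$$

Proposition 3 applies with $\alpha=2^{-24}$. Together with (4) it gives

$$\sum_mk_{\ell(m)}^{-1}\,U_mY^{(1)}_{\ell(m)}U_m\le(1+\eta)(1\otimes h),\qquad\eta:=3\cdot2^{-12}. \tag{6}$$

Let $\varphi=\psi^{\otimes N}\otimes1/n$. The parties take a purification of the state $\theta=\varphi^{1/2}h\varphi^{1/2}/z$, so that the position is $1\otimes\theta$.

*One attempt.* Put $s=1/((1+2\eta)z)$ and

$$\omega_m=\frac s{k_{\ell(m)}}\,\varphi^{1/2}U_mY^{(1)}_{\ell(m)}U_m\,\varphi^{1/2},\qquad\omega_*=1\otimes\theta-\sum_m\omega_m .$$

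By (6),

$$\frac\eta{1+2\eta}\,(1\otimes\theta)\le\omega_*\le1\otimes\theta . \tag{7}$$

The sender applies the instrument given by (P1) and uses one bit to say whether the outcome is $*$. If it is not, she sends $m$ in a prefix-free code with lengths $\ell(m)+26$. Such a code exists, because (5) gives $\sum_\ell k_\ell2^{-\ell-26}\le1$.

On receiving a message $m$ of level $\ell$, the receiver applies $U_m$. The position becomes $(s/k_\ell)\,\varphi^{1/2}Y_\ell^{(1)}\varphi^{1/2}$. This is the tensor product of $(s/k_\ell)C_\ell$, on $R$ and one known copy of $B$, with a state of the other registers. He outputs that copy.

The messages of level $\ell$ together produce the Choi operator $sC_\ell$, and all messages together produce $sC$. In particular, $\operatorname{tr}_{B'}\omega_*=(1-s)1$.

*Failure.* By (7), the position $\omega_*/(1-s)$ is $2^{11}$-balanced. Proposition 5 returns the input to the sender at an expected cost of at most $984$ bits. The parties then make a new attempt.

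The whole protocol has Choi operator $\sum_{j\ge0}(1-s)^jsC=C$, so it is exact. Its final message has level $\ell$ with probability $\operatorname{tr}\rho\,C_\ell$. The expected number of failures is

$$s^{-1}-1\le(1+6\cdot2^{-12})(1+2^{-12})-1\le2^{-9}.$$

This proves the second property. The expected length is at most $L(\rho)+27+985\cdot2^{-9}<L(\rho)+29$. ∎

**Corollary 1 (Quantum strong functional representation lemma).** *For every quantum kernel and every source,*

$$\hat I(\rho)\le T(\rho)<\hat I(\rho)+\log(\hat I(\rho)+1)+35 .$$

*The same bounds hold for the least worst-case expected length, with $\inf_\sigma\max_\rho I_\sigma(\rho)$ in place of $\hat I(\rho)$.*

*Proof.* Combine Theorem 1 and Proposition 2. For the worst case, note that the state $\sigma$ in the first part of the proof of Proposition 2 does not depend on $\rho$. In the second part, take $I=\max_\rho I_\sigma(\rho)$. ∎

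This gives an operational meaning to the variational problem of [1]. Fix a source and a utility operator $x$ on $R\otimes B$. Let $\overline x(\lambda)$ be the supremum of $\operatorname{tr}xp$ over kernels with $\hat I\le\lambda$. Let $u(\lambda)$ be its supremum over almost surely terminating protocols that use at most $\lambda$ bits on average. Every such protocol is exact for the kernel it implements, so

$$u(\lambda)\le\overline x(\lambda)\le u\bigl(\lambda+\log(\lambda+1)+35\bigr).$$

**Remark 2.** Suppose that the sender must also retain the environment of a Stinespring dilation, as in coherent state splitting. Then the least expected cost lies between $I_{\max}$ and $I_{\max}+30$.

For the upper bound, use a single term of length $\lceil I_{\max}\rceil$. Each final position is then $C$ tensored with a positive operator, so the sender can extract the environment locally. Conversely, every leaf must implement a multiple of the dilation. Hence $C_\ell=P(\ell)C$, and Proposition 1 gives $\mathbb E\,2^{-\ell}\le2^{-I_{\max}}$, so that $\mathbb E\,\ell\ge I_{\max}$.

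## 5 Deterministic and non-deterministic kernels

We now consider kernels with classical outputs and show that entanglement in Theorem 1 cannot be replaced by classical randomness.

### 5.1 Measurements and information constraints

A kernel with classical output is a *measurement* $M=(M_y)$, where $M_y\ge0$ and $\sum M_y=1$. It is *deterministic* if the $M_y$ are projections. For a commutative algebra this means that the output is a function of the input.

Throughout this section the source is the normalized trace $\tau$. The two definitions of information then agree. The information and the output entropy are

$$I(M)=\sum_y\tau\Bigl(M_y\log\frac{M_y}{\tau(M_y)}\Bigr),\qquad H(M)=-\sum_y\tau(M_y)\log\tau(M_y). \tag{8}$$

For deterministic kernels $I(M)=H(M)$. We also have $I_{\max}(M)=\log\sum_y\|M_y\|$, which bounds the information for every source.

Write $M'\prec M$ if the support of each $M'_y$ is contained in that of $M_y$, and define

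$$H_0(M):=\min\{H(M'):M'\prec M\}.$$

If the loss operator of decision $y$ is the projection onto $\ker M_y$, then the kernels $M'\prec M$ are exactly those with zero expected loss. For commuting $M_y$, inequality (1) gives $H_0(M)\le I(M)+\log(I(M)+1)+4$. In dimension $d$ we always have $H_0(M)\le2\log d$, because by Carathéodory's theorem the identity is a positive combination of at most $d^2$ of the $M_y$.

**Proposition 6 (Shared randomness).** *An exact protocol for $M$ that uses shared randomness instead of entanglement sends at least $H_0(M)$ bits on average.*

*Proof.* Given the shared randomness and the transcript, the receiver's registers do not depend on the input. His messages and output can therefore be generated with classical coins. Fix these coins and the shared randomness. What remains is a measurement $M'$ whose average over the coins is $M$, so $M'\prec M$ almost surely. The string of the sender's bits now determines the transcript and the output, and these strings form a prefix-free set. Their mean length is at least $H(M')$. ∎

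### 5.2 Qualitative example

Let $v_0,\dots,v_{m-1}$ be unit vectors forming a regular simplex in $\mathbb R^{m-1}$. Using anticommuting Pauli matrices, choose a linear map $\gamma$ from $\mathbb R^{m-1}$ to traceless Hermitian matrices such that

$$\gamma(a)\gamma(b)+\gamma(b)\gamma(a)=2\langle a,b\rangle .$$

The operators $P_y=(1+\gamma(v_y))/2$ are projections with $\tau(P_y)=1/2$. The measurement $M_y=2P_y/m$ has $I(M)=I_{\max}(M)=1$.

**Proposition 7 (Rigidity).** *If a measurement $M'$ has error $\varepsilon=\sum_y\tau(M'_y(1-P_y))$, then*

$$H(M')\ge-\log(1/m+4\varepsilon).$$

*In particular, $H_0(M)=\log m$.*

*Proof.* Put $u_y=\tau(M'_y)$. For a unit vector $a$,

$$\gamma(a)-\langle a,v_y\rangle=\gamma(a)(1-P_y)+(1-P_y)\gamma(a).$$

Multiply by $M'_y$, apply $\tau$ and sum over $y$. Since $\tau(\gamma(a))=0$ and $\gamma(a)^2=1$, Cauchy–Schwarz gives

$$\Bigl|\Bigl\langle a,\sum_yu_yv_y\Bigr\rangle\Bigr|\le2\sum_y\sqrt{u_y\,\tau(M'_y(1-P_y))}\le2\sqrt\varepsilon .$$

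Therefore

$$4\varepsilon\ge\Bigl|\sum_yu_yv_y\Bigr|^2=\frac m{m-1}\Bigl(\sum_yu_y^2-\frac1m\Bigr).$$

The claim follows from $H(M')\ge-\log\sum u_y^2$. ∎

For kernels with outputs in $[0,1)$, we define information and output entropy as the suprema of (8) over finite Borel partitions.

**Theorem 2 (Separation by infinity).** *There exist a direct sum of matrix algebras, a fixed tracial source, and non-negative loss operators indexed by $y\in[0,1)$, such that:*

1. *Some kernel has zero expected loss and communicates one bit of information.*
2. *Every kernel with finite expected loss has infinite output entropy.*

*In particular, every deterministic kernel has infinite expected loss or communicates infinite information.*

*Proof.* For $n\ge1$, take the projections $P^{(n)}_j$ above with $m=m_n=2^{2^n}$. Form the direct sum of their matrix algebras, with trace $\sum_n2^{-n}\tau_n$. Let $P(y)=\bigoplus_nP^{(n)}_{\lfloor m_ny\rfloor}$, and define the loss of decision $y$ as the unbounded positive operator

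$$\bigoplus_n2^nm_n\bigl(1-P^{(n)}_{\lfloor m_ny\rfloor}\bigr).$$

The kernel $M(dy)=2P(y)\,dy$ has zero expected loss and a uniform output. Its information is $\int\tau(f(2P(y)))\,dy=1$.

Any kernel induces a measurement on the $n$-th summand with output $\lfloor m_ny\rfloor$. Let $\varepsilon_n$ be its error. The expected loss is $\sum_nm_n\varepsilon_n$. If this is finite, then $\varepsilon_n\le1/m_n$ for all large $n$. By Proposition 7, the output entropy conditional on such a summand is at least $2^n-\log5$. The summand has probability $2^{-n}$, so concavity of entropy makes the total output entropy infinite. ∎

The second statement covers all kernels, including those obtained by adding an ancilla and then measuring projectively.

### 5.3 Maximal separation in finite dimensions

In the preceding example, $H_0$ is of order $\log\log d$. We now approach the upper bound $2\log d$. The construction is an operator version of graphs made of large induced matchings, which were introduced by Ruzsa and Szemerédi [24].

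**Proposition 8 (Separated unitaries).** *Let $V_1,\dots,V_m$ be unitaries on $\mathbb C^r$. Suppose that for each $w$ there are mutually orthogonal projections $E_{w,1},\dots,E_{w,K}$, whose sum $E_w$ has rank at least $(1-\delta)r$, such that*

$$E_{w,j}V_{w'}^*V_wE_{w,j}=0\qquad(w'\ne w). \tag{9}$$

*If $\eta:=\sqrt{2\ln(4r)/m}\le1/4$, then there is a measurement $M$ on $\mathbb C^{2r}$ with*

$$I_{\max}(M)\le\log\frac{8(K+1)}3,\qquad H_0(M)\ge(1-\delta-\eta)\log\frac m2 .$$

*Proof.* Put $X=m^{-1}\sum_wV_wE_w$. Multiplying the $V_w$ by signs preserves (9). For independent random signs, the matrix Rademacher inequality [25] gives $P(\|X\|\ge\eta)\le2r\,e^{-m\eta^2/2}=1/2$. We may therefore assume that $\|X\|\le\eta$.

Define $W_w\xi=(\xi,V_w\xi)$ and $G_{w,j}=m^{-1}W_wE_{w,j}W_w^*$. Add two further positive operators,

$$G_0=\Bigl(1-\frac1m\sum_wE_w\Bigr)\oplus0,\qquad G_1=0\oplus\Bigl(1-\frac1m\sum_wV_wE_wV_w^*\Bigr).$$

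The sum of all the $G_y$ is

$$S=\begin{pmatrix}1&X^*\\X&1\end{pmatrix},\qquad1-\eta\le S\le1+\eta .$$

Thus $M_y=S^{-1/2}G_yS^{-1/2}$ is a measurement, and $\sum\|M_y\|\le(2K+2)/(1-\eta)\le8(K+1)/3$.

Let $M'\prec M$. The operator $G'_y=S^{1/2}M'_yS^{1/2}$ is supported within the support of $G_y$. Hence $G'_{w,j}=W_wa_{w,j}W_w^*$ for some $a_{w,j}\ge0$ supported in $E_{w,j}$, while $G'_0$ and $G'_1$ have no off-diagonal blocks. The lower left block of the identity $\sum G'_y=S$ reads

$$\sum_{w,j}V_wa_{w,j}=X .$$

Multiply by $V_{w'}^*$ and take traces. By (9), $\sum_j\operatorname{tr}a_{w',j}=\operatorname{tr}E_{w'}/m$. So for every $w$,

$$\frac{1-\delta}m\le\sum_j\tau(G'_{w,j})\le\frac1m .$$

Since $\tau(M'_y)=\tau(S^{-1}G'_y)$, each outcome $(w,j)$ has probability at most $2/m$. Their total probability is at least $(1-\delta)/(1+\eta)\ge1-\delta-\eta$. This proves the entropy bound. ∎

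**Theorem 3 (Maximal separation).** *Each of the following holds for an infinite sequence of dimensions $d$.*

1. *There is a measurement on $\mathbb C^d$ with $I_{\max}(M)\le4$ and $H_0(M)\ge c\log d/\log\log d$, where $c>0$ is an absolute constant.*
2. *For any fixed $\varepsilon>0$, there is a measurement on $\mathbb C^d$ with $I_{\max}(M)=O_\varepsilon(\log\log d)$ and $H_0(M)\ge(2-\varepsilon)\log d$.*

*Proof.* 1. We adapt the construction of Fischer et al. [26]. Let $8$ divide $n$. A greedy choice gives $m=2^{\Omega(n)}$ vectors $u\in\{0,1\}^n$ of weight $n/2$, with pairwise Hamming distances at least $n/4$. Let $V_u$ be translation by $u$ on $\ell^2(\mathbb Z_{4n}^n)$. Let $E_{u,j}$ project onto the basis vectors $e_x$ with

$$x\in\{1,\dots,4n-1\}^n,\qquad\lfloor8\langle x,u\rangle/n\rfloor\equiv j\pmod5 .$$

These five projections cover at least $3/4$ of the dimension.

If both $x$ and $x'\equiv x+u-u'$ lie in this box, then $x'=x+u-u'$ as integer vectors. For $u'\ne u$ we have $\langle u-u',u\rangle\in[n/8,n/2]$. The two integer parts then differ by $1$, $2$, $3$ or $4$, which proves (9). For large $n$, Proposition 8 applies with $K=5$ and $\delta=1/4$. It gives $I_{\max}\le4$ and $H_0=\Omega(n)$ in dimension $d=2(4n)^n$.

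2. We use Behrend's spheres [27] twice, first for translations and then for phases. Let $n\ge6$, $Q\ge2$ and $N=(n+1)Q$. For $1\le k\le n$, the pigeonhole principle gives a set $\Sigma_k\subset\{0,\dots,Q-1\}^k$ of at least $Q^{k-2}/n$ vectors of equal Euclidean length.

Divide $\mathbb Z_N$ into $n+1$ consecutive blocks of length $Q$. For $x\in\mathbb Z_N^k$, let $\beta(x)$ be the first block containing no coordinate of $x$. Lift $x$ to an integer vector $\tilde x$ with coordinates among the $N-Q$ integers following that block. For $u\in\Sigma_k$, define the *$u$-colour* of $x$ as

$$\bigl(\beta(x),\ \langle\tilde x,u\rangle\bmod nQ^2\bigr).$$

There are at most $N^2$ colours.

Suppose that $x'=x+u-u'$ and $\beta(x')=\beta(x)$, where $u'\in\Sigma_k$ and $u'\ne u$. Each coordinate of $\tilde x'-\tilde x-(u-u')$ is divisible by $N$ and smaller than $N$ in absolute value, so it vanishes. Moreover,

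$$0<\langle u-u',u\rangle=\tfrac12|u-u'|^2<nQ^2 .$$

Thus $x$ and $x'$ have different $u$-colours. The translations $V_u$, $u\in\Sigma_k$, therefore satisfy (9) with the projections onto the $u$-colour classes.

For $k=n-3$, pass to the Fourier basis. We obtain *diagonal* unitaries $D_v$, $v\in\Sigma_{n-3}$, of size $N^{n-3}$. They satisfy (9) with projections $E'_{v,j'}$, $j'\le N^2$, whose sum is the identity.

Now take $k=n$. For each $u\in\Sigma_n$, cut every $u$-colour class into groups of $N^{n-3}$ points. At most a fraction $1/N$ of all points is left over. Let $D_{u,v}$ act as $D_v$ on each group and as the identity on the remaining points. Define

$$V_{u,v}=V_uD_{u,v},\qquad E_{(u,v),(j,j')}=\bigoplus_{\text{groups of $u$-colour }j}E'_{v,j'} .$$

If $u'\ne u$, then $V_{u',v'}^*V_{u,v}$ maps $e_x$ to a multiple of $e_{x+u-u'}$, which has a different $u$-colour. If $u'=u$ and $v'\ne v$, then it acts as $D_{v'}^*D_v$ on each group. In both cases (9) holds. The parameters are

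$$r=N^n,\qquad m\ge Q^{2n-7}/n^2,\qquad K=N^4,\qquad\delta=1/N .$$

Fix a positive integer $t$, put $Q=n^t$, and let $n\to\infty$. Then $\eta\to0$ and $\log d=(t+1+o(1))\,n\log n$. Proposition 8 gives

$$H_0(M)\ge(2t-o(1))\,n\log n,\qquad I_{\max}(M)\le4\log N+3=O(t\log\log d).$$

It remains to choose $t$ with $2t/(t+1)>2-\varepsilon$. ∎

**Corollary 2 (Entanglement and randomness).** *Some measurements on $\mathbb C^d$ can be simulated exactly with entanglement using at most 33 bits on average for every input, but need $\Omega(\log d/\log\log d)$ bits with shared randomness. Others need only $O_\varepsilon(\log\log d)$ bits with entanglement, but at least $(2-\varepsilon)\log d$ bits with shared randomness.*

*Proof.* Take the measurements of Theorem 3. For the upper bounds, apply Theorem 1 to a single term of length $\lceil I_{\max}\rceil$. The lower bounds follow from Proposition 6. ∎

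## 6 Discussion

The separation by infinity considered in [1] cannot occur for a fixed classical source and Shannon information. We have shown that it does occur for a fixed quantum source, already at one bit. It does not depend on the choice between the two quantum informations, since they agree in our examples. These results are consistent with measurement compression [9], which allows a small error and processes many copies together.

Entanglement removes the separation. The least expected communication for any finite-dimensional quantum kernel is then given, up to an absolute constant, by an operator Kraft inequality. By the truncation in the proof of Theorem 1, it can be estimated to within 30 bits by a semidefinite program with $O(\log d)$ matrix variables. For general kernels the choice of information does matter. The Belavkin–Staszewski information plays the part of Shannon's in (1), with the same optimal logarithmic term.

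Three questions remain open. Our protocol occasionally uses messages from the receiver, and we do not know whether Theorem 1 holds for one-way protocols. Its entangled states depend on the kernel and may be very large, and we have not determined how much entanglement is needed. Finally, at a constant bound on information, such as four bits, the largest value of $H_0$ in dimension $d$ is located only between $c\log d/\log\log d$ and $2\log d$.
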